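\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Protocol Coding with Two Packet Labels: A Short Proof of the Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that may reorder the $F$ packets of a frame can send information through their order. Popovski and Utkovski studied this channel for packets with two possible labels, independent and identically distributed frame compositions, and an arbitrary discrete memoryless channel acting on the labels. Their main theorem states that the capacity is achieved by the uniform distribution on $\mathrm{lcm}\big(\binom{F}{0},\ldots,\binom{F}{F}\big)$ strategies of a special form, called minimal multisymbols. We give a short proof, valid for any distribution of the frame composition. The upper bound consists of two applications of the concavity of entropy. The strategies that attain it are constructed explicitly from a telescoping sum and are pairwise distinct. The proof also avoids an entropy identity in the original argument that does not hold in general.
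\end{abstract}

\section{Introduction}

\subsection{Motivation and Initial Observations}

A scheduler that has chosen the packets for a frame is often indifferent to their order. The order can then carry a message to a \emph{secondary} receiver that reads only the packet addresses. This is a form of \emph{protocol coding}~\cite{PU}. The sender does not control how many packets go to each user, so it must prepare an ordering for every possibility.

For example, let a frame hold three packets, each addressed to Alice ($0$) or Bob ($1$). One possible list of orderings is $(000,001,110,111)$. Sorting each word gives another, $(000,001,011,111)$, in which consecutive words differ in one position only. All words of a list stand for the same secondary symbol, so the variation among them acts as noise, and one expects the sorted list to be at least as good.

This observation leads to the whole proof. Sorting the input never increases the entropy of the output, and shuffling the input at random never decreases it. These two facts bound the capacity. The bound is met by any family of lists in which each list is sorted up to a renaming of the positions, while words of equal weight are used equally often.

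\subsection{Related Work and Contributions}

The model and the capacity theorem are due to Popovski and Utkovski~\cite[Theorem~2]{PU}, who build on Shannon's strategies~\cite{Shannon}. They considered erasures earlier in~\cite{PU10}. Code designs with Trillingsgaard appear in~\cite{PartII}, and a journal account in~\cite{Journal}. Our comparisons refer to~\cite{PU}; we have not examined the proofs in~\cite{Journal}.

The argument in~\cite{PU} has three parts, and we replace each of them.
\begin{enumerate}
\item The best input distribution is found there by extending the Kuhn--Tucker conditions for capacity to $F+1$ constraints. Here it follows from the mixing inequality~\eqref{eq:mix}.
\item The best strategies are found there through three lemmas and an expression of the output entropy as a sum over positions. That expression fails in general (Section~\ref{sec:further}). Here a second use of~\eqref{eq:mix} handles the joint entropy directly.
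\item The family of strategies is obtained there from integer edge weights on a graph. The relevant counts are shown to agree, but the weights and the distinct paths are not constructed in general. Here one formula gives the weights and cyclic dealing gives the paths. No matching or flow theorem is needed.
\end{enumerate}

Several ingredients come from earlier work. Exchanging two positions is already the idea of~\cite[Lemma~5]{PU}. Conditioning on the other outputs and then mixing with a mirror image is the compression argument of Kumar and Courtade~\cite[Theorem~2]{KC}, who applied it to Boolean functions and the binary symmetric channel. The graph, and the aim of rounding its average weights up or down, are from~\cite{PU}. Our edge labels adapt the modular matchings of Duffus, Kierstead and Snevily~\cite{DKS} from the middle levels of the cube to all levels, and rounding by differences of floors is the classical device behind Beatty sequences. Families of chains that cover each level evenly are known as regular coverings~\cite{Kleitman}. Related families of permutations, of size $\mathrm{lcm}(1,\ldots,F)$, are constructed in~\cite{TIS}.

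\section{System Model}

\subsection{Communication Scenario}

A frame is a word $\bx\in\{0,1\}^F$, $F\geq1$, that lists the labels of its packets. Let $\cX_s$ be the set of words of weight $s$, that is, with $s$ ones. For each frame the primary system draws a \emph{state} $S\in\{0,\ldots,F\}$ from a distribution $P_S$, independently of the other frames. The transmitter learns $S$ and must send a word $\bX\in\cX_S$. It does not know future states, and the receiver is not told the state. The model in~\cite{PU} has $P_S(s)=\binom{F}{s}a^s(1-a)^{F-s}$, but we allow any $P_S$.

\subsection{Error Model}

Let $\bq_0$ and $\bq_1$ be arbitrary probability vectors on a finite alphabet. A label $u$ produces an output with distribution $\bq_u$, independently from packet to packet. The received word $\bY$ therefore obeys
\begin{equation}\label{eq:channel}
P(\mathbf{y}|\bx)=\prod_{f=1}^F \bq_{x_f}(y_f).
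\end{equation}

\section{Framework for the Capacity Analysis}

\subsection{Shannon Strategies and Multisymbols}

Shannon's theorem~\cite{Shannon} concerns a memoryless channel with finite alphabets and i.i.d.\ states known causally to the transmitter only. It says that the capacity is the maximum of $I(T;\bY)$ over random maps $T$ from states to inputs, where $T$ is independent of $S$ and the input is $T(S)$. To cover our constraint, let the channel replace any input outside $\cX_S$ by a fixed word of $\cX_S$. It then suffices to consider the maps
\[
\cM=(\bx_0,\ldots,\bx_F),\qquad \bx_s\in\cX_s,
\]
which are called \emph{multisymbols}. As in~\cite{PU}, the starting point is thus
\begin{equation}\label{eq:shannon}
C=\max_{P_T} I(T;\bY)=\max_{P_T}\big[H(\bY)-H(\bY|T)\big],
\end{equation}
where $T$ is a random multisymbol. We write $H(\bY|\cM)$ for the output entropy when the fixed multisymbol $\cM$ is used, so that the input is $\bx_S$. Then $H(\bY|T)$ is the average of $H(\bY|\cM)$ under $P_T$.

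\subsection{The Mixing Inequality}

For a distribution $P$ on binary words of a given length, let $\Phi(P)$ be the output entropy when the input has distribution $P$. The output distribution is linear in $P$, so $\Phi$ is concave. All positions see the same channel, so permuting them leaves $\Phi$ unchanged. Hence
\begin{equation}\label{eq:mix}
\Phi(P)\geq\Phi(Q)\quad\text{if $P$ is a mixture of copies of $Q$ with permuted positions.}
\end{equation}

\section{Maximization of $H(\bY)$}

For every $P_T$, the weight of $\bX$ has distribution $P_S$. The average of $P_{\bX}$ over all $F!$ permutations of the positions is therefore
\begin{equation}\label{eq:Pstar}
P^*(\bx)=\frac{P_S(s)}{\binom{F}{s}},\qquad \bx\in\cX_s,
\end{equation}
and~\eqref{eq:mix} gives
\begin{equation}\label{eq:max}
H(\bY)\leq\Phi(P^*).
\end{equation}

\section{Minimization of $H(\bY|T)$}

\subsection{Minimal Multisymbols}

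Following~\cite{PU}, a multisymbol is \emph{minimal} if each $\bx_{s+1}$ arises from $\bx_s$ by changing one $0$ to $1$. The \emph{basic} multisymbol $\cM^b$ consists of the sorted words $\bx_s=0^{F-s}1^s$. A minimal multisymbol is determined by the order in which the positions change, so it is $\cM^b$ with permuted positions.

\subsection{The Effect of Sorting}

We first sort two positions only.

\begin{lemma}\label{lem:sort}
Let $\bX$ be any random word and fix positions $i<j$. Form $\bX'$ by replacing $(X_i,X_j)$ with $01$ whenever it equals $10$. Then the corresponding outputs satisfy $H(\bY)\geq H(\bY')$.
\end{lemma}

\begin{IEEEproof}
The inputs agree outside $i,j$, so we may let $\bY$ and $\bY'$ share the outputs $\bZ$ at those other positions. Given $\bZ=\mathbf{z}$, the pairs $(X_i,X_j)$ and $(X'_i,X'_j)$ have distributions of the form
\[
Q=(Q_{00},Q_{01},Q_{10},Q_{11}),\qquad Q'=(Q_{00},\,Q_{01}+Q_{10},\,0,\,Q_{11}).
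\]
Thus $Q$ is a mixture of $Q'$ and its mirror image $(Q_{00},\,0,\,Q_{01}+Q_{10},\,Q_{11})$. By~\eqref{eq:channel}, conditioning on $\bZ$ does not alter the channel at positions $i,j$. So~\eqref{eq:mix} gives
\[
H(Y_i,Y_j|\bZ=\mathbf{z})=\Phi(Q)\geq\Phi(Q')=H(Y'_i,Y'_j|\bZ=\mathbf{z}).
\]
Average over $\mathbf{z}$ and add $H(\bZ)$.
\end{IEEEproof}

Repeating this step yields Theorem~1 of~\cite{PU} (proof in Appendix~\ref{app:min}):

\begin{theorem}\label{thm:min}
Every multisymbol $\cM$ satisfies $H(\bY|\cM)\geq H(\bY|\cM^b)$, with equality if $\cM$ is minimal.
\end{theorem}

\section{Achieving the Capacity}

It remains to find minimal multisymbols that together induce $P^*$. Put
\[
L=\mathrm{lcm}\left(\binom{F}{0},\ldots,\binom{F}{F}\right),\qquad m_s=\frac{L}{\binom{F}{s}}.
\]
Draw an edge $\bx\to\bx'$ whenever $\bx'$ arises from $\bx$ by changing one $0$ to $1$. The minimal multisymbols are the paths from $0^F$ to $1^F$. We want $L$ such paths, with $m_s$ of them through each word of $\cX_s$. An edge from $\cX_s$ to $\cX_{s+1}$ must then carry on average
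\begin{equation}\label{eq:theta}
\theta_s=\frac{m_s}{F-s}=\frac{m_{s+1}}{s+1}
\end{equation}
paths. This need not be an integer: for $F=5$ we have $L=10$ and $\theta_2=1/3$. The next lemma rounds it.

\begin{lemma}\label{lem:weights}
For $0\leq s<F$, the edges from $\cX_s$ to $\cX_{s+1}$ can be given weights in $\{\lfloor\theta_s\rfloor,\lceil\theta_s\rceil\}$ that sum to $m_s$ at each word of $\cX_s$ and to $m_{s+1}$ at each word of $\cX_{s+1}$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma(\bx)=\sum_{f=1}^F f x_f$. Suppose that an edge turns the $r$-th zero of $\bx$ into the $k$-th one of $\bx'$, both counted from the left. The changed position is then $r+k-1$. Give the edge the label
\[
\ell=\sigma(\bx)+r=\sigma(\bx')-k+1.
\]
By the first expression, the $F-s$ edges leaving $\bx$ have consecutive labels. By the second, so do the $s+1$ edges entering $\bx'$. Give an edge with label $\ell$ the weight
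\begin{equation}\label{eq:weight}
\lfloor\ell\theta_s\rfloor-\lfloor(\ell-1)\theta_s\rfloor\in\{\lfloor\theta_s\rfloor,\lceil\theta_s\rceil\}.
\end{equation}
The sum over $n$ consecutive labels telescopes to $n\theta_s$ whenever $n\theta_s$ is an integer. By~\eqref{eq:theta}, this gives $m_s$ for $n=F-s$ and $m_{s+1}$ for $n=s+1$.
\end{IEEEproof}

Distributing $L$ paths according to these weights gives the main result, Theorem~2 of~\cite{PU} (proof in Appendix~\ref{app:cap}):

\begin{theorem}\label{thm:cap}
For every $F\geq 1$, every state distribution $P_S$ and every channel~\eqref{eq:channel}, the secondary capacity is
\begin{equation}\label{eq:capacity}
C=\Phi(P^*)-H(\bY|\cM^b).
\end{equation}
It is achieved by the uniform distribution on a set of $L$ distinct minimal multisymbols, which can be chosen to depend on $F$ only.
\end{theorem}

\section{Further Considerations and Illustrations}
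\label{sec:further}

The remarks in this section are not used in the proofs.

\emph{An example.} For $F=5$ we have $(\theta_0,\ldots,\theta_4)=(2,\frac12,\frac13,\frac12,2)$. In the three inner steps, \eqref{eq:weight} selects the edges whose labels are divisible by $2$, $3$ and $2$, respectively. Writing each path as the order in which the positions change to $1$, we obtain
\begin{gather*}
12543,\quad 14235,\quad 23154,\quad 25341,\quad 31452,\\
34215,\quad 42513,\quad 45321,\quad 51432,\quad 53124.
\end{gather*}
Each set of two or three positions is an initial segment once, and each set of one or four positions twice.

\emph{Other forms of the capacity.} Every input whose weight has distribution $P_S$ satisfies $H(\bY|\bX)=E[S]H(\bq_1)+(F-E[S])H(\bq_0)$. Subtracting this constant from both terms of~\eqref{eq:capacity} gives $C=C_{XY}-I_m$ in the notation of~\cite{PU}. Here $C_{XY}$ is the largest $I(\bX;\bY)$ over such inputs, and $I_m$ is the value of $I(\bX;\bY)$ for a single minimal multisymbol. For binomial $P_S$, the labels are i.i.d.\ under $P^*$, so
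\[
C=F\,H\big((1-a)\bq_0+a\bq_1\big)-H(\bY|\cM^b).
\]

\emph{The size $L$.} Suppose that $\bq_0\neq\bq_1$ and that every state has positive probability. If a uniform choice among $N$ multisymbols achieves the capacity, then $L$ divides $N$. Indeed, $\bq_0$ and $\bq_1$ are linearly independent, and hence so are the $2^F$ products~\eqref{eq:channel}. This makes $\Phi$ strictly concave, so equality in~\eqref{eq:max} forces $P_{\bX}=P^*$. Each word of $\cX_s$ then occurs in exactly $N/\binom{F}{s}$ of the multisymbols, and this number must be an integer.

\emph{Joint and marginal entropies.} The derivation in~\cite[Eq.~(24)]{PU} uses $H(\bY|\cM)=\sum_f H(Y_f|\cM)$. However, the outputs depend on each other through $S$. For a noiseless channel with $F=2$, $a=\frac12$ and $\cM=(00,01,11)$, the left side is $1.5$ bits and the right side is $4-\frac32\log_2 3\approx1.62$ bits. This is why Lemma~\ref{lem:sort} conditions on the remaining outputs. Theorem~\ref{thm:min} shows that the conclusion drawn in~\cite{PU} is correct.

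\section{Conclusion}

For two packet labels, i.i.d.\ states and memoryless errors, the capacity of protocol coding by reordering is the output entropy of a shuffled frame minus that of a sorted frame. One concavity inequality shows that these two entropies are extremal. An explicit rounding rule then produces $L$ distinct, equiprobable strategies that attain both extremes at once.

\appendix

\subsection{Proof of Theorem~\ref{thm:min}}
\label{app:min}

\begin{IEEEproof}
Start from the input $\bx_S$ and apply Lemma~\ref{lem:sort} to the pairs $(1,2),(2,3),\ldots,(F-1,F)$, making $F-1$ such passes. This is bubble sort, so the input becomes $0^{F-S}1^S$, which is the input under $\cM^b$. No step increases the output entropy. If $\cM$ is minimal, it is $\cM^b$ with permuted positions, and the two entropies are equal.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:cap}}
\label{app:cap}

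\begin{IEEEproof}
By~\eqref{eq:shannon}, \eqref{eq:max} and Theorem~\ref{thm:min}, we have $C\leq\Phi(P^*)-H(\bY|\cM^b)$.

To attain the bound, grow $L$ paths from $0^F$, one edge at a time, so that after $s$ steps:
\begin{enumerate}
\item[(i)] exactly $m_s$ paths end at each word of $\cX_s$;
\item[(ii)] no path occurs more than $(F-s)!$ times.
\end{enumerate}
Both hold for $s=0$, since every $\binom{F}{s}$ divides $F!$ and so $m_0=L\leq F!$.

For the next step, list the paths ending at each $\bx\in\cX_s$ with equal paths adjacent. Deal them cyclically, like cards, to the $F-s$ edges leaving $\bx$, ordered with the heavier edges of Lemma~\ref{lem:weights} first. These weights sum to $m_s$ and differ by at most one, so each edge receives as many paths as its weight. By the lemma, $m_{s+1}$ paths then reach each word of $\cX_{s+1}$, which preserves~(i). A run of at most $(F-s)!$ equal paths gives each edge at most $(F-s-1)!$ of them, which preserves~(ii).

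After $F$ steps we have $L$ minimal multisymbols, distinct by~(ii) and built without reference to $P_S$, $\bq_0$ or $\bq_1$. Let $T$ be uniform on them. Then (i) gives $P_{\bX}=P^*$, and Theorem~\ref{thm:min} gives $H(\bY|T)=H(\bY|\cM^b)$. Hence $I(T;\bY)$ equals the bound.
\end{IEEEproof}

\end{document}
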